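# Margins of Regularized Boosting from a Single Weak Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting with an $l_1$ constraint produces large margins when the constraint is loose and the loss decays quickly. Xi, Xiang, Ramadge and Schapire made this quantitative for convex decreasing losses, and showed that their algorithm AdaBoost+$L_1$ converges to the maximum margin. Both of their proofs first establish that all active weak classifiers share a common edge. We show that this structure is not needed. It is enough to observe that moving from a minimizer toward one good weak classifier cannot lower the loss. One short lemma then gives both theorems at full strength, with no analysis of the active set, no multipliers and no min-max theorem. The same argument yields a convergence rate for AdaBoost+$L_1$.

## 1 INTRODUCTION

A boosting algorithm, such as AdaBoost (Freund & Schapire, 1997), classifies by a weighted vote of weak classifiers. The margins of this vote on the training data give bounds on its test error (Schapire et al., 1998). It is therefore useful to know which training procedures make the smallest margin nearly as large as possible.

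Rosset et al. (2004) proved that, for rapidly decaying losses, regularized loss minimization does so in the limit. The main theorem of Xi et al. (2009, Theorem 1) is a finite version for $l_1$ regularization: a ratio of two values of the loss derivative certifies that the margin is within $\varepsilon$ of the maximum. Their proof rests on a Uniform Learning lemma, which says that the active weak classifiers have equal edges and that this common edge is large. A second pass through the argument, with a common edge that changes from round to round, shows that AdaBoost+$L_1$ maximizes the margin (their Theorem 4).

Two other arguments are known for related statements. The first compares the loss of the minimizer with that of a maximum-margin classifier (Rosset et al., 2004; Xi et al., 2009, Theorem 3; Wei et al., 2019). It is short, but that comparison is too weak to imply the main theorem, as we show in an appendix. The second, due to Ji et al. (2020, Lemma 7), is the closest to ours. For $l_2$ regularization, it tests the gradient against a maximum-margin direction and then isolates the example of least margin.

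In Section 3 we prove the main theorem by testing the gradient against a single weak classifier, the one supplied by the definition of weak learnability. Moving toward a vertex of the feasible set in this way is the step of Frank and Wolfe (1956), which is well known in the design of boosting algorithms (Shalev-Shwartz & Singer, 2010; Wang et al., 2015; Mitsuboshi et al., 2022). Our contribution is to use it in place of the Uniform Learning lemma. In Section 4 we note that AdaBoost+$L_1$ itself supplies the required weak classifier in all but finitely many rounds, so its convergence needs no second analysis.

## 2 PRELIMINARIES

We keep the setting of Xi et al. (2009). There are $m$ examples $(x_i,y_i)\in X\times\{-1,+1\}$ and $N$ weak classifiers $h_j\colon X\to\{-1,+1\}$. Let $\Delta_k$ be the probability simplex in $\mathbb{R}^k$. The *edge* of a real-valued function $h$ under $\mathbf d\in\Delta_m$ is $e(h,\mathbf d)=\sum_i d_iy_ih(x_i)$. We assume *weak learnability* throughout:

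$$\theta^*=\min_{\mathbf d\in\Delta_m}\max_j e(h_j,\mathbf d)>0. \tag{1}$$

For $\boldsymbol\alpha\in\mathbb{R}^N$ write $h_{\boldsymbol\alpha}=\sum_j\alpha_jh_j$. When $\boldsymbol\alpha$ is nonnegative and nonzero, its margin on example $i$ is $\mu_i(\boldsymbol\alpha)=y_ih_{\boldsymbol\alpha}(x_i)/\|\boldsymbol\alpha\|_1\in[-1,1]$, and its *margin* is $\mu(\boldsymbol\alpha)=\min_i\mu_i(\boldsymbol\alpha)$. If $\mathbf d^*$ attains the minimum in (1), then

$$\mu(\boldsymbol\alpha)\le\sum_i d_i^*\mu_i(\boldsymbol\alpha)=\sum_j\frac{\alpha_j}{\|\boldsymbol\alpha\|_1}\,e(h_j,\mathbf d^*)\le\theta^*\le 1. \tag{2}$$

So any classifier with margin $\theta^*$ is margin maximizing.

## 3 $l_1$-REGULARIZED LOSS MINIMIZATION

Let $L\colon\mathbb{R}\to\mathbb{R}$ be convex and differentiable, with $L'<0$. Then $w=-L'$ is positive and nonincreasing. The regularized loss minimization problem (RLMP) with radius $r>0$ is

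$$\text{minimize }\ \mathcal L(\boldsymbol\alpha)=\sum_{i=1}^m L\big(y_ih_{\boldsymbol\alpha}(x_i)\big)\quad\text{subject to }\ \boldsymbol\alpha\ge0,\ \ \|\boldsymbol\alpha\|_1\le r.$$

For $U\subseteq\{1,\dots,N\}$, *RLMP on $U$* has the further constraint that $\alpha_j=0$ for $j\notin U$. Each $\boldsymbol\alpha$ determines the usual boosting distribution $\mathbf d(\boldsymbol\alpha)$, given by

$$d_i(\boldsymbol\alpha)=w\big(y_ih_{\boldsymbol\alpha}(x_i)\big)/Z,$$

where $Z>0$ makes the entries sum to one.

The following lemma contains all of the work.

**Lemma 1** (One Good Classifier)**.** *Let $\boldsymbol\alpha$ solve RLMP on $U$ with radius $r$, and suppose that $e(h_k,\mathbf d(\boldsymbol\alpha))\ge\theta^*$ for some $k\in U$. Then $\|\boldsymbol\alpha\|_1=r$, and for every $\varepsilon>0$,*

$$\mu(\boldsymbol\alpha)\le\theta^*-\varepsilon\quad\Longrightarrow\quad \varepsilon\,w\big(r(\theta^*-\varepsilon)\big)\le(m-1)(1-\theta^*)\,w(r\theta^*). \tag{3}$$

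*Proof.* Write $\mathbf d=\mathbf d(\boldsymbol\alpha)$, and let $\mathbf b_k$ be the $k$-th unit vector. By the chain rule, the derivative of $\mathcal L$ at $\boldsymbol\alpha$ in direction $\mathbf v$ is $-Z\,e(h_{\mathbf v},\mathbf d)$. Hence $e(h_{\mathbf v},\mathbf d)\le0$ for every feasible direction $\mathbf v$.

The direction $\mathbf b_k$ has positive edge, so it is infeasible, which means that $\|\boldsymbol\alpha\|_1=r$. The direction $r\mathbf b_k-\boldsymbol\alpha$ is feasible, since the feasible set is convex and contains $r\mathbf b_k$. With $\mu_i=\mu_i(\boldsymbol\alpha)$, this gives

$$\sum_i d_i\mu_i=\frac{e(h_{\boldsymbol\alpha},\mathbf d)}{r}\ge e(h_k,\mathbf d)\ge\theta^*, \tag{4}$$

that is,

$$\sum_i w(r\mu_i)\,(\mu_i-\theta^*)\ge0. \tag{5}$$

Every term of (5) is at most $(1-\theta^*)\,w(r\theta^*)$, because a positive term has $\theta^*<\mu_i\le1$ and $w$ is nonincreasing. A term with $\mu_i\le\theta^*-\varepsilon$ is at most $-\varepsilon\,w(r(\theta^*-\varepsilon))$. Applying the second bound to one such term and the first bound to the other $m-1$ terms proves (3). □

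The main theorem is the case in which $U$ contains every index.

**Theorem 1** (Xi et al., 2009, Theorem 1)**.** *Let $L$ be convex and differentiable with $L'<0$, and let $\boldsymbol\alpha^{(r)}$ be any solution of RLMP with radius $r$. For every $\varepsilon>0$,*

$$(m-1)(1-\theta^*)\,\frac{L'(r\theta^*)}{L'(r(\theta^*-\varepsilon))}<\varepsilon\quad\Longrightarrow\quad\mu(\boldsymbol\alpha^{(r)})>\theta^*-\varepsilon. \tag{6}$$

*Consequently, $\mu(\boldsymbol\alpha^{(r)})\to\theta^*$ as $r\to\infty$, provided that*

$$\lim_{z\to\infty}\frac{L'(z)}{L'((1-\delta)z)}=0\quad\text{for all }\delta\in(0,1). \tag{7}$$

*Proof.* By (1), some $h_k$ has edge at least $\theta^*$ under $\mathbf d(\boldsymbol\alpha^{(r)})$. So Lemma 1 applies with $U=\{1,\dots,N\}$, and (6) is the contrapositive of (3). For $0<\varepsilon<\theta^*$, taking $z=r\theta^*$ and $\delta=\varepsilon/\theta^*$ in (7) shows that the hypothesis of (6) holds for all large $r$. Together with (2), this gives the limit. □

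The original statement assumes, for small $\varepsilon$, that

$$\frac{L'(r\theta^*)}{L'(r(\theta^*-\varepsilon))}<\frac{\varepsilon}{m(1-\theta^*)}, \tag{8}$$

and concludes that $\mu(\boldsymbol\alpha^{(r)})\ge\theta^*-\varepsilon$. Since (8) implies the hypothesis of (6), Theorem 1 contains that statement.

Inequality (5) and the reason that $\|\boldsymbol\alpha\|_1=r$ both appear in Xi et al. (2009), as do the monotonicity bounds on the terms. They reach (5) in three stages. An exchange of weight between active classifiers, or alternatively the KKT conditions, shows that their edges agree. A second exchange, with an inactive classifier, shows that the common edge is at least $\theta^*$. The resulting inequalities are then averaged over the active set. Line (4) replaces all three stages. They go on to divide the examples into three groups and bound the size of the lowest group. We instead single out one example, as Ji et al. (2020) do.

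Ji et al. obtain the $l_2$ analogue of (4) from the collinearity of the solution and the gradient, followed by the Cauchy–Schwarz inequality with a maximum-margin vector. A maximum-margin vector could also serve as the test point in Theorem 1. However, one would first need the min-max theorem to know that its margin is $\theta^*$. It would also have to be feasible, which is not known in advance for the restricted problems of the next section. The test point $r\mathbf b_k$ avoids both requirements. Indeed, the existence of a classifier with margin $\theta^*$ follows from Theorem 1, by taking $L(z)=e^{-z}$ and a limit point of $\boldsymbol\alpha^{(r)}/r$.

## 4 THE ADABOOST+$L_1$ ALGORITHM

AdaBoost+$L_1$ solves RLMP with the exponential loss, using only the weak classifiers selected so far and a growing radius. Figure 1 restates it in our notation. The radius update is defined exactly when $\theta^*<1$, that is, when no single weak classifier is correct on every example, and we assume this.

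> **AdaBoost+$L_1$**
>
> Let $L(z)=e^{-z}$ and $\nu\in(0,1]$. Start from $r_0=0$, $U_0=\emptyset$ and $\boldsymbol\alpha_0=\mathbf 0$. In round $t=1,2,\dots$:
>
> 1. Choose any $k_t$ whose edge $\gamma_t=e(h_{k_t},\mathbf d(\boldsymbol\alpha_{t-1}))$ is at least $\theta^*$.
> 2. Set $U_t=U_{t-1}\cup\{k_t\}$ and $r_t=r_{t-1}+\frac\nu2\ln\frac{1+\gamma_t}{1-\gamma_t}$.
> 3. Let $\boldsymbol\alpha_t$ solve RLMP on $U_t$ with radius $r_t$.

Figure 1: The algorithm of Xi et al. (2009).

**Theorem 2** (Xi et al., 2009, Theorem 4)**.** *The iterates of AdaBoost+$L_1$ satisfy $\mu(\boldsymbol\alpha_t)\to\theta^*$, and every limit point of $\boldsymbol\alpha_t/\|\boldsymbol\alpha_t\|_1$ is margin maximizing.*

*Proof.* Since $\frac12\ln\frac{1+\gamma}{1-\gamma}\ge\gamma$ on $[0,1)$, we have $r_t\ge\nu\theta^*t$. There are only $N$ indices, so $k_{t+1}\in U_t$ for all but at most $N-1$ values of $t\ge1$. Whenever $k_{t+1}\in U_t$, Lemma 1 applies to $\boldsymbol\alpha_t$ with $k=k_{t+1}$, and shows that $\mu(\boldsymbol\alpha_t)\le\theta^*-\varepsilon$ forces $\varepsilon e^{r_t\varepsilon}\le m$. For fixed $\varepsilon>0$ this fails once $t$ is large. Hence $\mu(\boldsymbol\alpha_t)\to\theta^*$ by (2). The claim about limit points follows because $\mu$ is invariant under positive scaling and continuous on $\Delta_N$. □

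The original proof also uses the fact that $U_t$ can grow only finitely often, as does the termination argument for column generation (Demiriz et al., 2002). It then has to follow a sequence of common edges, show that they are eventually large enough, and repeat the counting argument with those edges in place of $\theta^*$. None of these steps is needed here. The proof above also covers any loss of Section 3 that satisfies (7), since (7) makes the inequality on the right of (3) fail for large $r_t$ when $0<\varepsilon<\theta^*$.

For the exponential loss, (4) also gives a rate, through the standard entropy bound for the soft minimum (see, for example, Shen & Li, 2010). Under the hypotheses of Lemma 1, write $\mu=\mu(\boldsymbol\alpha)$. Then $Z\ge e^{-r\mu}$, so $d_i\le e^{-r(\mu_i-\mu)}$, and

$$r(\theta^*-\mu)\le\sum_i d_i\,r(\mu_i-\mu)\le\sum_i d_i\ln\frac1{d_i}\le\ln m.$$

Thus, in all but at most $N-1$ rounds of AdaBoost+$L_1$,

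$$\theta^*-\mu(\boldsymbol\alpha_t)\le\frac{\ln m}{r_t}\le\frac{\ln m}{\nu\theta^*t}.$$

In those rounds the algorithm meets the bound $\ln(m)/r$ that Xi et al. (2009, Theorem 3) obtained for minimization over all $N$ weak classifiers.

## 5 CONCLUSION

We have derived the margin bound for $l_1$-regularized loss minimization (Theorem 1) and the convergence of AdaBoost+$L_1$ (Theorem 2) from one inequality. Under its own distribution, the average margin of a minimizer is at least the edge of any weak classifier available to it. Weak learnability supplies a good weak classifier in the first case, and a repeated selection supplies one in the second. The equality of the active edges is a true property of the minimizer, but neither theorem depends on it.

## APPENDIX: COMPARING LOSS VALUES

The short proofs by loss comparison use optimality through the inequality $\mathcal L(\boldsymbol\alpha^{(r)})\le\mathcal L(\boldsymbol\alpha^*)$, where $\boldsymbol\alpha^*$ is margin maximizing and has norm $r$. The next example, which is not used above, shows that this inequality alone cannot give Theorem 1.

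**Proposition 1.** *For each $\varepsilon\in(0,1/3]$ there are a dataset and a loss as in Section 3 such that (8) holds with $r=1$, yet some $\boldsymbol\alpha\in\Delta_N$ has $\mathcal L(\boldsymbol\alpha)<\mathcal L(\boldsymbol\alpha^*)$ and $\mu(\boldsymbol\alpha)<\theta^*-\varepsilon$.*

*Proof.* Take four examples and the weak classifiers $\pm h_1,\pm h_2,\pm h_3$. Let $h_1$ err only on example 1, $h_2$ only on example 2, and $h_3$ only on examples 3 and 4. Weights $\mathbf p\in\Delta_3$ on $h_1,h_2,h_3$ give the margins

$$(1-2p_1,\ 1-2p_2,\ 1-2p_3,\ 1-2p_3).$$

The uniform weights $\boldsymbol\alpha^*$ make all four margins $\frac13$. Every edge under $(\frac13,\frac13,\frac13,0)$ is $\pm\frac13$, so $\theta^*=\frac13$ by (1) and (2).

Put $\delta=\varepsilon/4$ and

$$L(z)=-z+\delta^{-3}\max\{0,\ \tfrac13-\varepsilon+\delta^2-z\}^2.$$

This loss is convex and differentiable, with $L'\le-1$. We have $L'(\frac13)=-1$ and $L'(\frac13-\varepsilon)=-1-8/\varepsilon$. So (8) reads $\varepsilon/(\varepsilon+8)<3\varepsilon/8$, which is true.

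Now let $u=\varepsilon+\delta^2$, and let $\boldsymbol\alpha$ have weights $\mathbf p=(\frac13+\frac u2,\frac13,\frac13-\frac u2)$. Its margins are $(\frac13-u,\frac13,\frac13+u,\frac13+u)$, so $\mu(\boldsymbol\alpha)<\theta^*-\varepsilon$. On the other hand,

$$\mathcal L(\boldsymbol\alpha)-\mathcal L(\boldsymbol\alpha^*)=-u+\delta^{-3}(2\delta^2)^2=-\delta^2<0.\qquad\square$$

Only the values of $L$ on $[-1,1]$ matter in this example. Adding 2 to $L$ and continuing it by $e^{1-z}$ for $z\ge1$ gives the same conclusion for a positive loss with an exponential tail.

## References

Demiriz, A., Bennett, K. P., & Shawe-Taylor, J. (2002). Linear programming boosting via column generation. *Machine Learning*, *46*, 225–254.

Frank, M., & Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, *3*, 95–110.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Computer and System Sciences*, *55*(1), 119–139.

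Ji, Z., Dudík, M., Schapire, R. E., & Telgarsky, M. (2020). Gradient descent follows the regularization path for general losses. In *Proc. Conf. on Learning Theory*. arXiv:2006.11226.

Mitsuboshi, R., Hatano, K., & Takimoto, E. (2022). Boosting as Frank-Wolfe. arXiv:2209.10831.

Rosset, S., Zhu, J., & Hastie, T. (2004). Margin maximizing loss functions. In *Advances in Neural Information Processing Systems 16*, pp. 1237–1244.

Schapire, R. E., Freund, Y., Bartlett, P., & Lee, W. S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, *26*(5), 1651–1686.

Shalev-Shwartz, S., & Singer, Y. (2010). On the equivalence of weak learnability and linear separability: New relaxations and efficient boosting algorithms. *Machine Learning*, *80*, 141–163.

Shen, C., & Li, H. (2010). On the dual formulation of boosting algorithms. *IEEE Trans. Pattern Analysis and Machine Intelligence*, *32*(12), 2216–2231.

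Wang, C., Wang, Y., E, W., & Schapire, R. (2015). Functional Frank-Wolfe boosting for general loss functions. arXiv:1510.02558.

Wei, C., Lee, J. D., Liu, Q., & Ma, T. (2019). Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. In *Advances in Neural Information Processing Systems 32*. arXiv:1810.05369.

Xi, Y. T., Xiang, Z. J., Ramadge, P. J., & Schapire, R. E. (2009). Speed and sparsity of regularized boosting. In *Proc. 12th Int. Conf. on Artificial Intelligence and Statistics*, JMLR W&CP 5.
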